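# Sharp limits on verifying graphical rules for selection bias from the selected sample alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Mathur and Shpitser gave 2 graphical rules that together ensure that a selected-sample analysis is unbiased for the general-population treatment effect. Applying them requires knowing the causal graph. We determine how far data from the selected sample can replace that knowledge. We assume that the measured variables are $n$ baseline covariates, a treatment, and an outcome; that selection requires passing at most $k$ mechanisms, none of which affects other variables; and that the distribution is faithful to the graph. Unmeasured common causes are allowed.

In an observational study, there is a causal structure in which conditional independences verify both rules if and only if $k\le\max\{n-1,\lfloor (n-1)^2/4\rfloor\}$. Randomization raises this limit by exactly 1. For the net treatment difference, in an observational study whose treatment affects both the outcome and selection, the exact limit is $\lfloor n^2/4\rfloor$. If the entire distribution of finite-valued variables may be used, the limit for verifying both rules rises to $\binom{n+1}{\lfloor (n+1)/2\rfloor}+O(n^2)$. Beyond it, every graph that satisfies the rules generates exactly the same selected-sample distributions as some graph that violates them.

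**Key words:** causal discovery; external validity; faithfulness; net treatment difference; selection bias; single-world intervention graphs.

## Introduction

An analysis restricted to a selected sample can be biased for several different estimands. Mathur and Shpitser [1] split its bias for the general-population average treatment effect (ATE) into 2 parts. Internal bias is relative to the net treatment difference, and net-external bias is the remainder. Each part is excluded by its own graphical rule. They noted that using the rules requires knowledge of the causal structure, which investigators may lack.

For confounding, conditional independences can sometimes replace such knowledge [2,3]. They can also reveal that selection has occurred [4]. Versteeg et al [5] showed that a 4-variable pattern, the Y-structure, establishes the absence of internal bias, but it occurs only when the treatment does not affect selection. Chen and Mooij [6] recently gave a complete algorithm for identifying effects conditional on selection from a partial ancestral graph, which summarizes the observed independences. Both results allow any number of selection variables, and neither addresses the general population. Established methods for that population use further information, such as a known graph [1,7] or baseline data on individuals who dropped out [8].

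In this paper we ask when the selected sample alone can verify the rules. The answer depends on how many separate selection mechanisms the investigator must allow for. We give a simple check that verifies both rules, even when the treatment affects selection. We then find the exact number of mechanisms that any method based on conditional independences can accommodate. Last, we find the corresponding number, up to a lower-order term, when the entire distribution may be used. We know of no published counterpart to these thresholds.

## Selection by several mechanisms

Consider Mathur and Shpitser's example of a workplace program ($A$) and sick days ($Y$), studied among current employees ($R=1$). Suppose the program was randomized and commuting distance ($W$) was recorded at baseline. Among current employees, $W$ is imbalanced between arms but independent of $Y$ within arms.

The imbalance must come from selection, for example through $A\to R\leftarrow W$. If an unmeasured health condition $V$ affected both retention and sick days, the path $W\to R\leftarrow V\to Y$ would be open. Barring a coincidence, $W$ and $Y$ would then be associated. The data therefore seem to exclude such a condition.

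Now suppose that remaining employed means passing 2 separate hurdles, not relocating ($R_1$) and not retiring for health reasons ($R_2$):

$$W\to R_1\leftarrow A\to Y\leftarrow V\to R_2 .$$

This graph produces the same independences, and the analysis can be biased. Thus 1 covariate sufficed against 1 mechanism, but not against 2. Our results give the general relationship.

## Setting and notation

The measured variables are baseline covariates $X=\{X_1,\dots,X_n\}$, with $n\ge1$, a treatment $A$, and an outcome $Y$. They are observed only when $R=1$, where $R=R_1\cdots R_k$ and $k\ge 1$. We call the binary variables $R_i$ *mechanisms*. A mechanism may have no edges, so $k$ is only an upper bound on the number that operate.

We assume a nonparametric structural equation model with independent errors on a directed acyclic graph $G$, which may contain any number of unmeasured variables. Without loss of generality these have no parents [9]. We write $u\leftrightarrow v$ when $u$ and $v$ share an unmeasured parent. A graph is *admissible* if:

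1. neither $A$ nor $Y$ affects a covariate, and $Y$ does not affect $A$;
2. no mechanism has children; and
3. in a randomized study, $A$ has no parents.

All graphs compared below are admissible, with the same $n$, $k$, and design. Let $S=\{R_1,\dots,R_k\}$ in a randomized study and $S=\{A,R_1,\dots,R_k\}$ in an observational study. Write $s=|S|$, so that $s=k$ or $s=k+1$, respectively.

### Estimands of interest

Fix an adjustment set $Z\subseteq X$. Following [1], with all expectations conditional on $Z=z$, let

$$
\begin{aligned}
\delta&=E[Y(a_1)-Y(a_0)],\\
\delta_R&=E[Y(a_1)-Y(a_0)\mid R=1],\\
\delta_{R(a)}&=E[Y(a_1)\mid R(a_1)=1]-E[Y(a_0)\mid R(a_0)=1],\\
\Delta_R&=E[Y\mid A=a_1,R=1]-E[Y\mid A=a_0,R=1].
\end{aligned}
$$

These are the general-population ATE, the selected-sample ATE, the net treatment difference, and the naive contrast. An estimand is *R-identified* in $G$ if it equals $\Delta_R$ in every model on $G$ for which the conditioning events have positive probability.

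The 2 rules are separations in the single-world intervention graph $G(a)$:

$$Y(a)\perp A\mid R_1(a),\dots,R_k(a),Z \tag{C1}$$

$$Y(a)\perp R_1(a),\dots,R_k(a)\mid Z \tag{C2}$$

C1 implies $\delta_{R(a)}=\Delta_R$, and C1 and C2 together imply that all 4 quantities are equal. These are Propositions 1 and 4 of [1], with $R=1$ read as the event that every mechanism equals 1. In a randomized study, C1 always holds.

### Certification

The selected-sample distribution is *faithful* to $G$ if its conditional independences are exactly the d-separations that hold in $G$ when all mechanisms are conditioned on. For discrete variables, this is true for almost all parameter values. (This follows from Meek's theorem [10] and the symmetry between the 2 values of each mechanism.)

Two graphs are *independence-equivalent* if they have the same such separations among the measured variables. A rule is *certified by independences* in $G$ if it holds in every graph independence-equivalent to $G$. Under faithfulness, this is exactly when an investigator who knew all the selected-sample independences could conclude that the rule holds.

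## Limits on assessing selection bias in $\delta_{R(a)}$, $\delta_R$, and $\delta$

We begin with a simple check, which adapts the reasoning of Cooper [2] and Entner et al [3] to selection. All proofs are in the Appendices.

**Proposition 1.** Assume faithfulness. Suppose there are distinct covariates $W_1,\dots,W_s$ outside $Z$ such that, in the selected sample,

1. each $W_j$ is associated with $A$ given $Z$; and
2. $W_1,\dots,W_s,Y$ are pairwise independent given $A$ and $Z$.

Then C1 and C2 hold for $Z$.

This check uses 1 covariate per member of $S$. The next results show that associations between pairs of variables can do quadratically better, and no more.

**Proposition 2.** In an observational study, consider graphs in which $A$ affects both $Y$ and selection. There is such a graph in which C1 is certified by independences for some $Z$ if and only if

$$k\le\lfloor n^2/4\rfloor .$$

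**Proposition 3.** In either design, there is a graph in which C2 is certified by independences for some $Z$ if and only if

$$s\le\max\{n,\ \lfloor (n-1)^2/4\rfloor+1\}. \tag{1}$$

When (1) holds, there is a graph in which $A$ affects both $Y$ and selection, and in which C1 and C2 are both certified for every $Z$.

C1 and C2 are only sufficient for unbiasedness, so one might hope to escape these limits with weaker rules. When the treatment affects both the outcome and selection, this is impossible.

**Proposition 4.** Consider graphs in which $A$ affects both $Y$ and selection. For a given estimand, ask whether there are such a graph and a set $Z$ for which the estimand is R-identified in every independence-equivalent graph.

1. For $\delta_{R(a)}$ in an observational study, the answer is yes if and only if $k\le\lfloor n^2/4\rfloor$.
2. For each of $\delta_R$ and $\delta$, in either design, the answer is yes if and only if (1) holds.

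In each case, the smallest workable number of covariates is $2\sqrt k+O(1)$. In contrast, when the treatment does not affect selection, a Y-structure with 2 covariates establishes $\Delta_R=\delta_R=\delta_{R(a)}$ for every $k$ [5]. The limits for these 2 estimands are thus specifically a cost of treatment-affected selection.

## Examples

### Excluding confounding and selection bias together

Take an observational study with $k=1$. Suppose 2 covariates are each associated with treatment, while they and the outcome are pairwise independent within treatment groups. By Proposition 1, the crude analysis is unbiased for all 3 estimands. One covariate must act as an instrument for treatment and the other as an instrument for selection, although we cannot tell which is which. By Proposition 3, a single covariate could never certify both rules.

### Certifying the net treatment difference only

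Take an observational study with $n=2$ and $k=1$, and consider

$$X_1\to A\to Y\to R\leftarrow X_2\leftarrow X_1 .$$

In the selected sample, $X_1\perp Y\mid A,X_2$ and $A\perp X_2\mid X_1,Y$. This is the smallest case of the construction for Proposition 2, so C1 is certified for $Z=\{X_1,X_2\}$. However, the graph

$$X_1\to A\to R\leftarrow Y\leftarrow X_2\leftarrow X_1$$

has the same independences. The investigator can therefore verify that the analysis estimates the net treatment difference, although the independences do not show whether the treatment affects anyone's outcome.

## Additional results: Using the entire selected-sample distribution

A distribution contains more information than its independences. Fix a finite range, with at least 2 levels, for each measured variable. Let $\mathcal M(G)$ be the set of selected-sample distributions that $G$ can generate when its unmeasured variables have arbitrary finite ranges. A rule is *certified by distributions* in $G$ if it holds in every $G'$ with $\mathcal M(G')=\mathcal M(G)$.

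**Proposition 5.** Let $n\ge2$ and $b_n=\binom{n+1}{\lfloor (n+1)/2\rfloor}$.

1. If $s\le b_n-\lfloor (n+1)/2\rfloor$, there is a graph in which C1 and C2 are certified by distributions for every $Z$.
2. If $k>b_n+(n+1)^2$, then C2 is not certified by distributions in any graph, for any $Z$.

The certificate in part 1 uses only which log-linear interactions are present. A single distribution displays these for almost all parameter values, provided the unmeasured variables have enough levels. Part 2 shows that no other feature of the distribution can do appreciably better. The smallest workable number of covariates is now $\log_2k+\tfrac12\log_2\log_2k+O(1)$.

**Table 1.** Largest number of mechanisms $k$ for which certification is possible in some graph

| $n$ | C1 by independences, observational* | C1 and C2 by independences, observational | C1 and C2 by independences, randomized | C1 and C2 by distributions, randomized (bounds) |
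|---|---|---|---|---|
| 2 | 1 | 1 | 2 | 2 to 12 |
| 3 | 2 | 2 | 3 | 4 to 22 |
| 5 | 6 | 4 | 5 | 17 to 56 |
| 10 | 25 | 20 | 21 | 457 to 583 |
| 20 | 100 | 90 | 91 | 352,706 to 353,157 |

\*Among graphs in which the treatment affects both the outcome and selection.

## Discussion

We have shown how far Mathur and Shpitser's rules can be verified without knowing the graph. Both rules, including the one governing net-external bias, can sometimes be verified from selected individuals alone. Doing so requires a bound on the number of selection mechanisms. The permissible bound grows quadratically with the number of covariates for methods based on independences, and exponentially for methods that use the entire distribution.

The positive results establish that certifiable structures exist, not that a typical study has one. They also concern exact distributions, and a nonsignificant test does not establish independence. The bound $k$ and faithfulness must be judged together, because several mechanisms can always be drawn as a single node, but the distribution may then be unfaithful to the graph.

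We assumed that selection affects no other variable. Some such assumption is necessary, since an edge from a mechanism to $Y$ violates C2 and is invisible in the selected sample. We also did not consider measured mediators. Finally, Propositions 2–4 are exact, but Proposition 5 leaves a gap of order $n^2$, which we have not closed.

## Appendix S1. Graphical lemmas

We treat $\leftrightarrow$ as an edge and omit unmeasured variables from paths. Separation in $G(a)$ is separation in $G$ after the edges out of $A$ are deleted.

A *district* is a connected component of the measured variables and mechanisms under $\leftrightarrow$. Its *family* consists of the measured variables that belong to it or are parents of one of its members. The first lemma is standard [11].

**Lemma 1.** Two measured variables are d-connected given all other measured variables and all mechanisms if and only if they share a family.

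*Proof.* A path is open exactly when all its interior nodes are colliders. Such a path is a single edge or has its interior in 1 district, so its endpoints share a family. Conversely, 2 members of a family are joined by a bidirected path within the district, possibly of length 0, extended where needed by an edge from a parent. ∎

Define the *dependence graph* by joining measured variables that share a family. By Lemma 1, independence-equivalent graphs have the same dependence graph. Every family is a clique in it. Hence, if it has no triangles, each of its edges is a family.

**Lemma 2.** Let $2\le r\le n+1$.

(a) At most $n-r+1$ districts that are disjoint from $S\cup\{Y\}$ have a family of size $r$.

(b) Suppose that $s+n-r+1$ distinct families of size $r$ omit $Y$, and that $Y$ shares no family with a covariate. Then C1 and C2 hold for every $Z$.

*Proof.* (a) In a randomized study, the district of $A$ is $\{A\}$ and its family has size 1. In either design, therefore, a district as in (a) consists of covariates, and so does its family. Order the covariates topologically. The last member of the family lies in the district, and its position is at least $r$. Districts are disjoint, and there are $n-r+1$ such positions.

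(b) By (a), at least $s$ of these families belong to districts that meet $S$. These districts are distinct, so they contain all $s$ nodes of $S$. Thus $Y$ is not a parent of a node of $S$ and shares no unmeasured parent with one. It also has no edge to a covariate. Its only possible edge is $A\to Y$, so both rules hold. ∎

We use the following result of Richardson and Spirtes [12, Section 4, Theorem 4.18]. For any $G$ there is a graph $M$ on the measured variables, with at most 1 directed, bidirected, or undirected edge per pair, such that:

- separation in $M$ given a set $C$ is equivalent to separation in $G$ given $C$ and all mechanisms;
- 2 variables are adjacent exactly when no set separates them; and
- an edge between $u$ and $v$ has a tail at $u$ exactly when $u$ is an ancestor in $G$ of $v$ or of a mechanism.

Here an undirected edge has 2 tails. As usual, a path is open given $C$ if its noncolliders are outside $C$ and each collider is in $C$ or has a descendant in $C$.

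Let $T$ be the set of measured ancestors of mechanisms in $G$. Then $M$ has no arrowheads at $T$, and its undirected edges are exactly its edges within $T$. An edge with a tail at $u\notin T$ is directed from $u$ to a descendant of $u$ in $G$, which is also outside $T$.

Now let $G'$ be a graph with no edges between mechanisms. A *link* is a path between 2 measured variables that is either a single edge or has 1 mechanism as its only interior node.

**Lemma 3.** $G'$ is independence-equivalent to $G$ if the following hold.

(a) Two variables are joined by a link exactly when they are adjacent in $M$. At any endpoint outside $T$, each link has the same mark (tail or arrowhead) as the edge of $M$.

(b) Every directed edge of $M$ with its tail outside $T$ is in $G'$, and all measured parents of mechanisms in $G'$ lie in $T$.

(c) If links from distinct variables $u$ and $v$ both have arrowheads at $w\in T$, then they are directed edges $u\to w\leftarrow v$, and $u$ and $v$ are adjacent members of $T$.

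*Proof.* By (a) and (b), a variable outside $T$ has the same descendants in $G'$ and $M$, and none is a mechanism.

Take a path in $G'$ that is open given $C$ and the mechanisms. Replace each link by the corresponding edge of $M$. Wherever the original path had a collider $u\to w\leftarrow v$ with $w\in T$, bypass $w$ using the undirected edge supplied by (c). The remaining interior nodes in $T$ were noncolliders, so they are outside $C$, and they are noncolliders in $M$. Nodes outside $T$ retain their status. The resulting path is open in $M$.

Conversely, take a shortest open path in $M$ between 2 given variables. No 2 nonconsecutive members of $T$ on it are adjacent, since the shortcut would also be open. Replace each edge by a link. By (c), no member of $T$ becomes a collider. Nodes outside $T$ retain their status, and mechanisms are conditioned colliders. If a mechanism occurs twice, delete the segment between its occurrences. This gives an open path in $G'$. ∎

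### A construction

We will build graphs that satisfy Lemma 3 and use few mechanisms. **Start** with all edges of $M$ that have an arrowhead, except directed edges from $A$ or $Y$ into a covariate. Each bidirected edge receives its own unmeasured parent. Two operations then supply the missing links.

**Cover.** Take an undirected edge between covariates $x$ and $y$, and a set $V\subseteq T\setminus\{x,y\}$. Add $x\to y$, and direct every undirected edge between $\{x,y\}$ and $V$ toward $V$. Cover the undirected edges within $V$ by cliques, and give each clique a mechanism whose parents are its members.

The edges of any graph on $m$ vertices can be covered by at most $\lfloor m^2/4\rfloor$ cliques [13]. A cover therefore needs at most $\lfloor |V|^2/4\rfloor$ mechanisms. It represents every edge of $M$ within $V\cup\{x,y\}$ and respects (c). (Textor et al [14] used clique covers to count unmeasured causes.)

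**Bridge.** Take a covariate $x$ adjacent in $M$ to a member of $\{A,Y\}\cap T$. Create a mechanism whose parents are the members of that set adjacent to $x$. Attach $x$ as a further parent if $x\in T$, and by a bidirected edge otherwise. A bridge adds no arrowheads at $T$.

## Appendix S2. Proofs of Propositions 1–4

### Proof of Proposition 1

Two nodes are d-connected exactly when some walk joins them on which the colliders are precisely the interior occurrences of conditioned nodes [15]. We call such a walk open. Throughout this proof, conditioning in $G$ includes the mechanisms.

By condition 1, an open walk given $Z$ leads from $W_j$ to $A$. Stop it at its first node outside $X$. By admissibility, it arrives there with an arrowhead. Its interior lies in $X$, so it is also open given $A$ and $Z$.

By condition 2, this walk cannot end at $Y$. It therefore ends in $S$. Two such walks cannot end at the same node, because joining them there would connect $W_i$ and $W_j$ given $A$ and $Z$. Hence every node of $S$ is the endpoint of one of them.

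Suppose that, in $G(a)$, an open walk given $Z$ alone leads from $Y(a)$ to $A$ or a mechanism. Stop it at the first such node. It arrives with an arrowhead, so that node is in $S$. Joining it to the walk from the corresponding $W_j$ connects $Y$ and $W_j$ in $G$ given $A$ and $Z$, contradicting condition 2.

Thus $Z$ separates $Y(a)$ from $A$ and the mechanisms jointly. This implies C1 and C2. ∎

### Proof of Proposition 2

*Sufficiency.* Let $1\le k\le\lfloor n^2/4\rfloor$, so that $n\ge2$. Form a complete bipartite graph with $A$ and $\lfloor n/2\rfloor$ covariates on one side, and $Y$ and the remaining covariates on the other. It has $\lfloor n^2/4\rfloor+n+1$ edges.

Using these edges, direct a spanning tree of the covariates away from a root, direct 1 edge from a covariate into $A$, and include $A\to Y$. This uses $n+1$ edges. Choose $k$ further edges, including 1 at $Y$, and represent each chosen edge $uv$ by its own mechanism, $u\to R_i\leftarrow v$. In this graph, $A$ affects both $Y$ and selection.

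The dependence graph has $n+k+1$ edges and no triangles. Every independence-equivalent graph therefore has $n+k+1$ distinct families of size 2. By Lemma 2(a), at least $k+2$ of its districts meet $\{A,Y,R_1,\dots,R_k\}$. These $k+2$ nodes thus lie in different districts.

Take $Z=X$. A path violating C1 would have an arrowhead at $A$ and only colliders in its interior. It would either be entirely bidirected, or be bidirected from $A$ to a mechanism that is a child of $Y$. Both cases place $Y$ or a mechanism in the district of $A$. Hence C1 holds.

*Necessity.* Let $k>\lfloor n^2/4\rfloor$, and let $G$ be any graph in which $A$ affects $Y$ and selection. Then $A\in T$, and $A$ and $Y$ are adjacent in $M$. After the start step:

1. If $M$ has an undirected edge between covariates, apply a cover with $V$ equal to the other covariates in $T$.
2. Add a bridge for each covariate adjacent to a member of $\{A,Y\}\cap T$.
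3. Include both $A\to Y$ and $A\leftrightarrow Y$.

The result is admissible and satisfies (a) and (b). Links with an arrowhead at $A$ come only from $Y$. If $Y\in T$, links with an arrowhead at $Y$ come only from $A$. Thus (c) also holds. The number of mechanisms used is at most

$$n+\lfloor (n-2)^2/4\rfloor=\lfloor n^2/4\rfloor+1\le k .$$

By Lemma 3, this graph is independence-equivalent to $G$. The edge $A\leftrightarrow Y$ violates C1 for every $Z$. ∎

### Proof of Proposition 3

*Sufficiency when $s\le n$.* Let $A$ be a parent of $Y$ and of every mechanism, and give each node of $S$ a different covariate as a parent. The dependence graph is a star that joins $A$ to $Y$ and to $s$ covariates.

In an independence-equivalent graph, each of the $s$ edges between $A$ and a covariate is a family. The corresponding district contains $A$ or a child of $A$, and it omits $Y$. It therefore meets $S$; in a randomized study, it cannot be the district $\{A\}$, whose family has size 1. These $s$ districts contain all of $S$. As in Lemma 2(b), the only possible edge at $Y$ is $A\to Y$, so both rules hold for every $Z$.

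*Sufficiency when $n<s\le\lfloor (n-1)^2/4\rfloor+1$.* Here $n\ge6$. A balanced complete bipartite graph on $X\cup\{A\}$ has

$$\lfloor (n+1)^2/4\rfloor=\lfloor (n-1)^2/4\rfloor+n\ge s+n-1$$

edges. Direct a spanning tree of $X$ away from a root, and choose $s$ further edges, including 2 at $A$. In an observational study, direct 1 of those 2 into $A$. Give each of the remaining $k$ chosen edges its own mechanism, and add $A\to Y$.

The dependence graph has no triangles, has $s+n-1$ edges that omit $Y$, and joins $Y$ only to $A$. Lemma 2(b), with $r=2$, applies to every independence-equivalent graph.

*Necessity.* Suppose (1) fails. If $Y\in T$, then $Y$ is a parent of a mechanism and C2 already fails in $G$. So let $Y\notin T$. Then $Y$ has no children in $G$ and no tails in $M$.

In a randomized study, $M$ has no arrowheads at $A$. This is immediate if $A\in T$. Otherwise, the only possible edge at $A$ in $G$ is $A\to Y$, and the same is true in $M$. Hence the start step is admissible in both designs.

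*Case 1: $M$ has an undirected edge between covariates $x$ and $y$.* Let $t\ge2$ be the number of covariates in $T$. Apply a cover with $V=T\setminus\{x,y\}$. If $A\in T$, add a bridge for each covariate outside $T$ that is adjacent to $A$. The number of mechanisms used is at most

$$\lfloor (t-1)^2/4\rfloor+(n-t)\le\lfloor (n-1)^2/4\rfloor,$$

because $\lfloor j^2/4\rfloor-\lfloor (j-1)^2/4\rfloor\ge1$ for $j\ge2$. In a randomized study, replace any edges from $x$ or $y$ into $A$ by 1 further mechanism, whose parents are $A$ and the tails of those edges.

*Case 2: there is no such edge.* If $A\notin T$, the start step already represents all of $M$. If $A\in T$, add a bridge for each covariate adjacent to $A$, using at most $n$ mechanisms. In an observational study, replace 1 bridge, if there is any, by a bidirected edge between its covariate and $A$. This leaves at most $n-1$ mechanisms. No member of $T$ receives more than 1 arrowhead, so (c) holds.

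In both cases, the graph is admissible and satisfies Lemma 3. It uses at most $\max\{n-1,\lfloor (n-1)^2/4\rfloor\}$ mechanisms in an observational study, and at most 1 more in a randomized study. Since (1) fails, some mechanism, say $R_k$, is unused. Add $Y\leftrightarrow R_k$. This creates no link, so equivalence is preserved, and it violates C2 for every $Z$. ∎

### Proof of Proposition 4

Sufficiency follows from Propositions 2 and 3. For necessity, we exhibit biased models. Below, $U$ is a fair bit, $a_1=1$, and $a_0=0$. Covariates are independent noise, and mechanisms not mentioned always equal 1.

For $\delta_{R(a)}$, the proof of Proposition 2 supplies an equivalent graph containing $A\leftrightarrow Y$. Setting $A=Y=U$ gives $\Delta_R=1$ and $\delta_{R(a)}=0$.

For $\delta$ and $\delta_R$, let $A$ be a fair bit independent of $U$. If $Y\in T$, then $G$ itself contains $A\to Y\to R_i$. Setting $Y=\max(A,U)$ and $R_i=Y$ gives $\Delta_R=0$, $\delta=1/2$, and $\delta_R=1/3$.

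If $Y\notin T$, take the graph constructed for Proposition 3 and add $A\to R_k$. The new link $A\to R_k\leftrightarrow Y$ represents the edge $A\to Y$ of $M$, and $A\in T$, so Lemma 3 still applies. Set $Y=U$, and let $R_k=1$ exactly when $A=U$. Then $\Delta_R=1$ and $\delta=\delta_R=0$. ∎

These biases are continuous in the parameters, and faithful parameter values are dense. The biases therefore also occur in faithful models.

## Appendix S3. Proof of Proposition 5

### Part 1

Let $J$ be a set of at least 2 measured variables. A positive distribution has a *$J$-interaction* if its logarithm is not a sum of functions that each omit a member of $J$. We claim that $J$ is contained in a family of $G$ exactly when some positive distribution in $\mathcal M(G)$ has a $J$-interaction.

Summing out the unmeasured variables factors the selected-sample distribution into 1 function per district, each depending only on that district's family. An interaction therefore requires containment in a family.

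For the converse, we use a parity construction of the kind used in [16]. Let $D$ be a district with family $F\supseteq J$. Code each measured variable as a bit, with 1 level coded 0 and the other levels chosen uniformly when the bit is 1. Place independent fair bits on the edges of a bidirected spanning tree of $D$. Assign each member of $F\setminus D$ to one of its children in $D$.

Let each node of $D$ be the sum, modulo 2, of its incident edge bits and its assigned parents. Flip 1 node of $D$ with probability $1/3$. Make the measured variables outside $D$ independent fair bits, and set the mechanisms outside $D$ to 1. In the selected sample, the probability of a bit pattern is then proportional to 2 or 1, according to the parity of $F$. This distribution has a $J$-interaction, proving the claim.

Each contrast that measures an interaction vanishes on the zero set of a polynomial in the parameters. Once the unmeasured variables have enough levels for this construction, the interaction is thus present for almost all parameter values.

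By the claim, $\mathcal M(G)$ determines the maximal families of size at least 2. Put $r=\lceil (n+1)/2\rceil$. For $j=r,\dots,n$, give $X_j$ the parents $X_{j-r+1},\dots,X_{j-1}$. This produces $n-r+1=\lfloor (n+1)/2\rfloor$ families of size $r$.

By the assumed bound, we can choose $s$ further $r$-subsets of $X\cup\{A\}$, at least 1 of which contains $A$. In an observational study, use the other members of 1 such subset as the parents of $A$. Use the remaining $k$ subsets as the parent sets of the mechanisms, and add $A\to Y$.

Every graph with the same selected-sample distributions has these $s+n-r+1$ families, and no family containing both $Y$ and a covariate. Lemma 2(b) completes the proof. ∎

### Part 2

The following reduction draws on the canonical forms for unmeasured and selected variables of Carey et al [17]. We prove it directly because we must count mechanisms and preserve admissibility.

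Group the mechanisms of any graph into *clusters*, the connected components of the mechanisms under $\leftrightarrow$. For a cluster $c$, let $P_c$ be its measured parents, $U_c$ its unmeasured parents, and $D_c$ the measured children of $U_c$. The sets $U_c$ are disjoint. For a measured variable $w$, let $E(w)$ be the union of the sets $P_c$ for which $w\in D_c$.

We claim that $\mathcal M(G)$ consists exactly of the distributions on measured values $o$ that are proportional to

$$\prod_c\rho_c(o_{P_c})\ \sum_u\pi(u)\prod_w q_w\big(o_w\mid o_{\mathrm{pa}(w)},\,o_{E(w)},\,u_w\big). \tag{2}$$

The ingredients are arbitrary, subject to the following:

- Each $\rho_c$ is a nonnegative function.
- The components of $u$ are finite-valued and independent under $\pi$. They are the unmeasured variables outside all the $U_c$, together with 1 new variable $U'_c$ per cluster.
- The vector $u_w$ contains the former variables that are parents of $w$, and each $U'_c$ for which $w\in D_c$.
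- The set $\mathrm{pa}(w)$ contains the measured parents of $w$. Each $q_w$ is a probability distribution in its first argument for all values of its other arguments, and $w\in E(w)$ is allowed.

*Every model on $G$ has form (2).* Let $h_c(p,u_c)$ be the probability that all mechanisms in $c$ equal 1, given their parents. Put $\rho_c(p)=\sum_{u_c}h_c(p,u_c)P(u_c)$. Let $U'_c$ be a random table whose entry at $p$ has distribution $h_c(p,u_c)P(u_c)/\rho_c(p)$, chosen arbitrarily if $\rho_c(p)=0$. Each $w\in D_c$ uses the entry at $o_{P_c}$ in place of $U_c$. This gives (2).

*Every distribution of form (2) arises on $G$.* If $U_c$ is empty, the cluster is a single mechanism, which accepts with probability proportional to $\rho_c$. Otherwise, let each variable in $U_c$ be an independent uniform guess at the pair $(o_{P_c},u'_c)$. Each mechanism rejects unless the guesses among its parents agree with one another and with its measured parents.

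Because the cluster is connected, acceptance forces a common guess with the correct value of $o_{P_c}$. Let 1 mechanism additionally accept with probability proportional to $\rho_c(o_{P_c})\pi(u'_c)$, computed from its guess. Each $w\in D_c$ reads the pair from an unmeasured parent and applies $q_w$. This gives (2) and proves the claim.

Now suppose that C2 holds in $G$, since otherwise it is not certified. Then every $P_c$ and $D_c$ is contained in $X\cup\{A\}$. Form $G'$ by deleting all mechanisms and all the $U_c$, and adding:

1. one mechanism for each maximal set among the $P_c$, with that set as its parents;
2. for each $c$, an unmeasured variable with children $D_c$; and
3. for each pair $(v,w)\in\bigcup_c(P_c\times D_c)$, a new mechanism and a new unmeasured variable, arranged as $v\to R_{vw}\leftarrow U_{vw}\to w$.

This graph is admissible. Apply the claim to $G'$. The sets $E(w)$ and the possible products of the factors $\rho$ are unchanged. The variables in step 2 play the role of the $U'_c$. Each additional unmeasured variable enters at most 1 factor $q_w$ and can be absorbed into it. Hence $\mathcal M(G')=\mathcal M(G)$.

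By Sperner's theorem [18], an $(n+1)$-element set has at most $b_n$ subsets of which none contains another. Thus $G'$ uses at most $b_n+(n+1)^2<k$ mechanisms. Attach an unused mechanism by $Y\leftrightarrow R_k$. Its cluster has no measured parents and has $D_c=\{Y\}$, so (2) again describes the same distributions. The resulting graph violates C2 for every $Z$. ∎
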